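\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Div}{\nabla\cdot}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{The critical density in mean field models for pedestrian evacuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we study the inviscid fast exit problem of Burger, Di Francesco, Markowich and Wolfram in Lipschitz rooms of any dimension, with doors of unlimited capacity. For strictly concave mobilities we prove that the mass in excess of the critical density, at which the mobility is maximal, is convex and nonincreasing in time along the optimal evacuation. For the non-concave Hughes mobility $\rho(1-\rho)^2$ and initial densities at most $1/3$, the problem has a unique minimizer, which never exceeds $1/3$. For the exit time cost this minimizer gives a weak solution of the unregularized mean field Hughes system, and it empties the room in finite time if the horizon is long. No other level in $(0,1)$ propagates in all planar rooms. Starting from any level above $1/3$, there are rooms in which all nearly optimal plans come as close to a full jam as we wish. Crowds starting below $1/3$ compress to $1/3$ in the limit of narrow doors, and leave according to Torricelli's law.
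\end{abstract}

\maketitle

\section{Introduction}

\noindent The flow of a crowd increases with its density up to a critical value and decreases beyond it. A basic question in evacuation planning is whether an optimally guided crowd ever has to cross this value, for instance in front of a bottleneck. Two macroscopic descriptions of an evacuation are relevant here.
\begin{enumerate}
\item In the \textit{Hughes model} \cite{H2002} pedestrians follow the path which is fastest for the current density. Its mathematical theory mainly concerns one space dimension or regularized equations, cf.\ the survey \cite{Survey}.
\item In \textit{mean field games} and \textit{mean field control} (cf.\ \cite{LL2007}) the future density is anticipated. This leads to forward-backward systems, cf.\ \cite{BDMW,AL2016,GM2023} for models with congestion.
\end{enumerate}
Burger, Di Francesco, Markowich and Wolfram \cite{BDMW} linked the two. They minimize the sum of a kinetic energy with mobility $H(\rho)$ and of the time spent in the room. Without viscosity the optimality system is
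\begin{equation}\label{e:system}
\partial_t\rho+\Div(H(\rho)\nabla\phi)=0,\qquad
\partial_t\phi+\frac{H'(\rho)}2|\nabla\phi|^2=\frac\alpha2 ,
\end{equation}
and for $H(\rho)=\rho(1-\rho)^2$ it is a time dependent relative of the Hughes model. They also pointed out an obstruction. The coefficient $H'(\rho)=(1-\rho)(1-3\rho)$ of the Eikonal term changes sign at one third of the maximal density. In addition $H$ is not concave, so that the control problem is not convex. The existence results of \cite{BDMW} require positive viscosity or a room without exits, and the uniqueness results require a concave mobility.

\noindent We show that this singular point, the critical density $\rho_c$ at which $H$ is maximal, is a barrier for optimal evacuations, whatever the shape of the room. All our results concern zero viscosity and doors of unlimited capacity.
\begin{enumerate}
\item For a class of concave mobilities which contains the strictly concave ones, and for arbitrary initial data, the excess mass $\int_\Omega(\rho-\rho_c)_+\,dx$ is convex and nonincreasing in time (Theorem \ref{t:excess}). The room is any bounded Lipschitz domain and may contain obstacles.
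\item For a class of non-concave mobilities which contains that of Hughes, and for $\rho_0\le\rho_c$, there is a unique minimizer, and it satisfies $\rho\le\rho_c$ (Theorem \ref{t:sub}). For the exit time cost it yields a weak solution of \eqref{e:system} (Theorem \ref{t:system}), and for long horizons it empties the room in finite time (Theorem \ref{t:finite}).
\item For the same mobilities and the exit time cost, $\rho_c$ is the only level in $(0,1)$ which propagates in all planar rooms (Corollary \ref{c:iff}). Narrow doors force every subcritical crowd up to $\rho_c$, and we find the asymptotics of the mass and of the evacuation time (Theorem \ref{t:torricelli}). An arbitrarily small excess over $\rho_c$ can be concentrated into densities arbitrarily close to $1$ (Theorem \ref{t:jam}).
\end{enumerate}

\noindent The closest earlier work is the theory of displacement convexity for the transport distances of \cite{DNS2009,LM2010}, due to Carrillo, Lisini, Savar\'e and Slep\v cev \cite{CLSS2010}. The excess mass is a limiting case of their generalized McCann condition, but their theorem concerns convex domains without exits. Related density estimates for mean field games were obtained on the torus by Gomes and Seneci \cite{GS2018} and in convex domains by Lavenant and Santambrogio \cite{LS2018}. These geometries exclude bottlenecks, and by (3) general density bounds do fail in rooms with doors and obstacles. Weak solutions of first order systems with a convex variational structure were constructed in \cite{CG2015,AL2016}; see also \cite{GU2026} for recent existence results. The idea that a socially optimal flow avoids queues is familiar from road traffic, cf.\ \cite{V1969,BH2011}. To our knowledge no existence or uniqueness theorem was available for the inviscid problem with the Hughes mobility in a room with exits.

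\noindent Our starting point is Lions' observation that a first order mean field game is an elliptic equation in space and time, cf.\ \cite{M2022,CMP2023}. At the critical level, the inequality $\rho>\rho_c$ can be read off from the time derivative of the potential alone. Time translations respect all walls, and hence a Kato inequality for $\partial_t\phi$ holds in every room.

\noindent Section \ref{s:model} fixes the model and the assumptions. Results (1) and (2) are proved in Section \ref{s:analysis}, and the two exit scenarios in (3) are treated in Section \ref{s:sharp}.

\section{Mathematical Modeling}\label{s:model}

\subsection{Fast Exit in Momentum Formulation}
We normalize the maximal density to $1$ and write $Q=(0,T)\times\Omega$ and $D=(\partial_t,\nabla)$. The cost of a density $\rho$ and a flux $j$ with $\partial_t\rho+\Div j=0$ is
\begin{equation}\label{e:cost}
I(\rho,j)=\int_Q\Big(L(\rho,j)+\frac12E(\rho)\Big)\,dx\,dt,\qquad L(\rho,j)=\frac{|j|^2}{2H(\rho)} .
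\end{equation}
Where $H(\rho)=0$ we set $L=0$ if $j=0$ and $L=+\infty$ otherwise. The \emph{exit time cost} is $E(\rho)=\alpha\rho$ with $\alpha>0$. The following assumption is in force throughout.
\begin{enumerate}[label=(A\arabic*)]
\item\label{a:room} $\Omega\subset\R^d$, $d\ge1$, is a bounded connected Lipschitz domain, and the doors form a nonempty relatively open set $\Gamma_E\subset\partial\Omega$. The initial density $\rho_0:\Omega\to[0,1]$ is measurable, and $E\in C^1([0,1])$ is convex and nondecreasing.
\end{enumerate}

\subsection{Boundary Conditions}
We impose $j\cdot n=0$ on the walls and leave the flux through $\Gamma_E$ free. This corresponds to $\phi=0$ on $\Gamma_E$, the usual condition in the Hughes model, which appears in \cite{BDMW} as the limit of an infinite exit rate. Let $H^1_E$ be the space of functions in $H^1(\Omega)$ which vanish on $\Gamma_E$.

\begin{definition}\label{d:plan}
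A square integrable pair $(\rho,j)$ \emph{joins} $\rho^0$ to $\rho^1$ on $(t_0,t_1)$ if
\begin{equation}\label{e:ce}
\int_{t_0}^{t_1}\!\!\int_\Omega(\rho\,\partial_t\zeta+j\cdot\nabla\zeta)\,dx\,dt=\int_\Omega\rho^1\zeta(t_1)\,dx-\int_\Omega\rho^0\zeta(t_0)\,dx
\end{equation}
for all $\zeta\in H^1((t_0,t_1)\times\Omega)$ which vanish on the doors. A \emph{plan} is a square integrable pair on $Q$ with $0\le\rho\le1$ which satisfies \eqref{e:ce} on $(0,T)$ with $\rho^0=\rho_0$, for all such $\zeta$ with $\zeta(T)=0$. The \emph{fast exit problem} is to minimize $I$ among all plans.
\end{definition}

\noindent The density of a plan has a weakly continuous representative $[0,T]\to L^2(\Omega)$, which we always use, and the plan joins $\rho(t_0)$ to $\rho(t_1)$ on every subinterval. We write $M(t)=\int_\Omega\rho(t)\,dx$ and $M_0=M(0)$. Entering through a door is not forbidden, but Remark \ref{r:inflow} shows that it does not occur for the minimizers which we construct.

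\subsection{Mobilities and the Critical Density}
We use two alternative assumptions on $H$.
\begin{enumerate}[label=(A\arabic*),start=2]
\item\label{a:conc} $H$ is continuous and concave on $[0,1]$, positive on $(0,1)$, and constant on every interval on which it is affine. The number $\rho_c$ is a maximum point of $H$.
\item\label{a:hughes} $H\in C^2([0,1])$, $H(0)=0$ and $H>0$ on $(0,1)$. The function $H$ has a unique maximum point $\rho_c\in(0,1)$, and $H''<0$ on $[0,\rho_c]$.
\end{enumerate}
We put $H_c=H(\rho_c)$. The Hughes mobility satisfies \ref{a:hughes} with $\rho_c=1/3$ and $H_c=4/27$. If $H$ satisfies \ref{a:hughes}, then
\[
\bar H(\rho):=H(\min\{\rho,\rho_c\})
\]
satisfies \ref{a:conc}, is of class $C^{1,1}$, and $\bar H\ge H$. We write $\bar L$ and $\bar I$ for \eqref{e:cost} with mobility $\bar H$. The \emph{excess mass} of a density is
\[
\cX(\rho)=\int_\Omega(\rho-\rho_c)_+\,dx .
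\]

\section{Analysis of the Inviscid Control Problem}\label{s:analysis}

\subsection{Convexity of the Excess Mass}
We begin with a standard convexity argument, cf.\ \cite{LM2010}, in the quantitative form needed later.

\begin{lemma}\label{l:convex}
Under \ref{a:conc} the fast exit problem has a unique minimizer. The same holds for the problem of joining two given densities with $0\le\rho\le1$, provided its infimum is finite. Under \ref{a:hughes} there is $c=c(H)>0$ such that the minimizer $(\rho,j)$ of $\bar I$ and every plan $(\rho',j')$ satisfy
\begin{equation}\label{e:strong}
c\,\|j'-j\|_{L^2(Q)}^2\le\bar I(\rho',j')-\bar I(\rho,j).
\end{equation}
\end{lemma}

\begin{proof}
Under \ref{a:conc} the function $L(\rho,j)=\sup_b\,(j\cdot b-H(\rho)|b|^2/2)$ is convex and lower semicontinuous, and $L\ge|j|^2/(2H_c)$. This gives existence. Take two states $(\rho_i,j_i)$, $i=1,2$, with finite values $L_i$, denote their midpoint by the index $*$, and put $b=j_*/H_*$. With the convention $0/0=0$,
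\begin{equation}\label{e:mid}
L_1+L_2-2L_*=\frac12(2H_*-H_1-H_2)|b|^2+\sum_{i=1}^2\frac{|j_i-H_ib|^2}{2H_i}.
\end{equation}
If this vanishes, then $j_i=H_ib$, and by \ref{a:conc} either $b=0$ or $H_1=H_2$. Hence two minimizers have the same flux, and by \eqref{e:ce} the same density.

For the mobility $\bar H$, replacing $\rho_i$ by $\min\{\rho_i,\rho_c\}$ preserves $\bar H_i$ and does not increase $\bar H_*$. Uniform concavity on $[0,\rho_c]$ thus gives $2\bar H_*-\bar H_1-\bar H_2\ge c(\bar H_1-\bar H_2)^2$. Therefore \eqref{e:mid} is at least $c|j_1-j_2|^2$. Since the midpoint of the two plans costs at least $\bar I(\rho,j)$, we obtain \eqref{e:strong}.
\end{proof}

\noindent The next lemma contains the main idea. Its only structural hypothesis is that one and the same density is the cheapest for every value of the flux.

\begin{lemma}\label{l:kato}
Let $\cL:\R\times\R^d\to\R$ be uniformly convex with Lipschitz gradient, and suppose that
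\begin{equation}\label{e:structure}
\cL(0,j)\le\cL(r,j)\qquad\text{for all }(r,j).
\end{equation}
Let $\alpha\ge0$ and $r^0,r^1\in L^2(\Omega)$. Then $\int_0^S\!\int_\Omega(\cL(r,j)+\alpha r/2)$ has a unique minimizer among the pairs joining $r^0$ to $r^1$ on $(0,S)$, and
\begin{equation}\label{e:chord}
\int_\Omega r_+(t)\,dx\le\Big(1-\frac tS\Big)\int_\Omega r^0_+\,dx+\frac tS\int_\Omega r^1_+\,dx\qquad\text{for a.e. }t\in(0,S).
\end{equation}
\end{lemma}

\begin{proof}
The Legendre transform $F=\cL^*$ is also uniformly convex with Lipschitz gradient. Let $\phi$ minimize
\[
\int_0^S\!\!\int_\Omega F\big(\partial_t\phi-\tfrac\alpha2,\nabla\phi\big)\,dx\,dt+\int_\Omega r^0\phi(0)\,dx-\int_\Omega r^1\phi(S)\,dx
\]
among the $H^1$ functions which vanish on the doors. Put $a=\partial_t\phi-\alpha/2$ and $w=(r,j)=F'(a,\nabla\phi)$. The Euler--Lagrange equation says that $w$ joins $r^0$ to $r^1$. We have $(a,\nabla\phi)=\cL'(w)$, so convexity and \eqref{e:ce} with $\zeta=\phi$ show that $w$ is the minimizer. By uniform convexity $w\in L^2$ depends continuously on $r^0,r^1\in L^2(\Omega)$. We may therefore assume $r^0,r^1\in H^1(\Omega)$. By \eqref{e:structure}, $\partial_r\cL(0,j)=0$, and hence
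\begin{equation}\label{e:sign}
r>0\quad\Longleftrightarrow\quad a>0 .
\end{equation}
For a difference quotient $\Delta^h$ in any direction we have
\begin{equation}\label{e:dq}
\Delta^hw\cdot D\Delta^h\phi\ge c\,|D\Delta^h\phi|^2,\qquad|\Delta^hw|\le C\,|D\Delta^h\phi| .
\end{equation}

\emph{Step 1: $f(t)=\int_\Omega r_+(t)\,dx$ is convex on $(0,S)$.}
Let $0\le\chi\in C_c^\infty(0,S)$. For difference quotients in time, $\Delta^{-h}(\chi^2\Delta^h\phi)$ vanishes on the doors and is a test function in \eqref{e:ce}. By \eqref{e:dq}, $\chi D\Delta^h\phi$ is bounded in $L^2$. Thus, locally in time and up to $\partial\Omega$, we have $a\in H^1$ and $\partial_tw\in L^2$. Moreover $a=-\alpha/2\le0$ on the doors, $\partial_tw\cdot Da\ge0$ almost everywhere, and $\iint\partial_tw\cdot D\zeta=0$ for all test functions $\zeta$ with compact support in time. We may choose $\zeta=\chi(t)\theta_n(a)$ with $\theta_n(a)=\min\{na_+,1\}$, which gives
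\[
\iint\chi'\,\theta_n(a)\,\partial_tr=-\iint\chi\,\theta_n'(a)\,\partial_tw\cdot Da\le0 .
\]
By \eqref{e:sign}, $\theta_n(a)\partial_tr\to1_{\{r>0\}}\partial_tr=\partial_tr_+$. Hence $\int\chi'f'\,dt\le0$, that is $f''\ge0$.

\emph{Step 2: a weighted estimate up to $t=0$ and $t=S$.}
Let $\delta(x)=\operatorname{dist}(x,\partial\Omega)$ and $\omega=(\delta-\eta)_+$ with $\eta>0$. For difference quotients in space with $|h|<\eta$ we test \eqref{e:ce} with $\Delta^{-h}(\omega^2\Delta^h\phi)$. The two terms on the right-hand side are bounded by
\[
C\|\nabla r^i\|_{L^2(\Omega)}\,\|\omega\Delta^h\phi\|_{H^1(0,S;L^2(\Omega))},\qquad i=0,1 .
\]
Together with \eqref{e:dq} this yields $\|\omega D\Delta^h\phi\|_{L^2}^2\le C(1+\|\omega D\Delta^h\phi\|_{L^2})$, with $C$ independent of $h$ and $\eta$. Hence $\delta\nabla j$, and with it $\delta\,\partial_tr=-\delta\,\Div j$, belongs to $L^2((0,S)\times\Omega)$. In particular $r\in H^1(0,S;L^2_{loc}(\Omega))$, and $r(0)=r^0$ by \eqref{e:ce}.

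\emph{Step 3: the end values of $f$.}
Since $\Omega$ is Lipschitz, $|\{\delta\le\tau\}|\le C\tau$, and therefore $\int_{\{\delta>\tau\}}\delta^{-2}\,dx\le C/\tau$. We split $\Omega$ at $\delta=\tau$ and apply the Cauchy--Schwarz inequality:
\begin{align*}
\frac1\tau\int_0^\tau\!\!\int_\Omega|r-r^0|
&\le\frac1\tau\int_0^\tau\!\!\int_{\{\delta\le\tau\}}|r-r^0|+\int_0^\tau\!\!\int_{\{\delta>\tau\}}|\partial_tr|\\
&\le C\|r-r^0\|_{L^2((0,\tau)\times\Omega)}+C\|\delta\,\partial_tr\|_{L^2((0,\tau)\times\Omega)} .
\end{align*}
The right-hand side tends to zero with $\tau$. Thus the convex function $f$ satisfies $f(0+)=\int r^0_+$. In the same way $f(S-)=\int r^1_+$, and \eqref{e:chord} follows.
\end{proof}

\begin{thm}[Excess mass]\label{t:excess}
Let \ref{a:room} and \ref{a:conc} hold, and let $(\rho,j)$ be the minimizer of the fast exit problem. Then $t\mapsto\cX(\rho(t))$ is convex and nonincreasing on $[0,T]$.
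\end{thm}

\begin{proof}
We extend the minimizer to $(0,2T)$ by $(\rho,j)(2T-t)=(\rho,-j)(t)$. Every pair with $0\le\rho\le 1$ which joins $\rho_0$ to $\rho_0$ on $(0,2T)$ consists of a plan and a reversed plan. So the extension is optimal among such pairs. On each interval $(t_0,t_1)\subset(0,2T)$ it is therefore the minimizer joining $\rho(t_0)$ to $\rho(t_1)$, which is unique by Lemma \ref{l:convex}.

Put $\alpha=E'(\rho_c)\ge0$ and
\[
\cL(r,j)=L(\rho_c+r,j)+\tfrac12\big(E(\rho_c+r)-E(\rho_c)-\alpha r\big)
\]
for $0\le\rho_c+r\le1$, and $\cL=+\infty$ otherwise. With $r=\rho-\rho_c$, the integrand of $I$ equals $\cL+\alpha r/2$ up to a constant. The function $\cL$ is nonnegative, convex and lower semicontinuous. It satisfies \eqref{e:structure}, because $H\le H_c$ and $E$ is convex. Define
\[
\cL^\varepsilon(w)=\min_{w'}\Big(\cL(w')+\frac{|w-w'|^2}{2\varepsilon}\Big),\qquad
\cL_\varepsilon(w)=\cL^\varepsilon(w)+\frac\varepsilon2|w|^2 .
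\]
Setting the first components of $w$ and $w'$ to zero increases none of these terms. Hence $\cL_\varepsilon$ satisfies all hypotheses of Lemma \ref{l:kato}. Let $w_\varepsilon$ be the corresponding minimizer joining $\rho(t_0)-\rho_c$ to $\rho(t_1)-\rho_c$, and let $w=(\rho-\rho_c,j)$.

Since $\cL^\varepsilon\le\cL$, the regularized cost of $w_\varepsilon$ is at most $\iint(\cL(w)+\alpha r/2)+O(\varepsilon)$. For $\varepsilon\le1$ we have $\cL_\varepsilon(w')\ge c|w'|^2-C$, so $w_\varepsilon$ is bounded in $L^2$. Moreover $\cL_\varepsilon\ge\cL^{\varepsilon'}$ for $\varepsilon\le\varepsilon'$, and $\cL^{\varepsilon'}\uparrow\cL$ as $\varepsilon'\downarrow0$. By weak lower semicontinuity and monotone convergence, every weak limit of $w_\varepsilon$ is a minimizer for $\cL$. Thus $w_\varepsilon\rightharpoonup w$. Inequality \eqref{e:chord} defines a closed convex subset of $L^2$, so it passes to the limit:
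\[
\cX(\rho(t))\le\frac{t_1-t}{t_1-t_0}\,\cX(\rho(t_0))+\frac{t-t_0}{t_1-t_0}\,\cX(\rho(t_1))
\]
for almost every $t\in(t_0,t_1)$. It holds for every $t$, since $t\mapsto\cX(\rho(t))$ is lower semicontinuous. This function is therefore convex on $[0,2T]$. Being symmetric about $T$, it is nonincreasing on $[0,T]$.
\end{proof}

\noindent We shall use the following minimax theorem \cite[Chapter VI]{ET}. Consider a function on a product of closed convex subsets of Hilbert spaces which is convex, lower semicontinuous and coercive in the first variable, and affine and continuous in the second. Then its $\min\sup$ equals its $\sup\inf$.

\begin{rem}[Nobody enters the room]\label{r:inflow}
Let $B(\zeta)=\int_Q(\rho\,\partial_t\zeta+j\cdot\nabla\zeta)+\int_\Omega\rho_0\zeta(0)$ for $\zeta\in H^1(Q)$ with $\zeta(T)=0$. A plan has $j\cdot n\ge0$ on the doors if $B(\zeta)\ge0$ whenever $\zeta\ge0$ there. Under \ref{a:conc}, the minimax theorem for $I-B(\zeta)$ shows that the minimal cost under this additional constraint is the supremum over such $\zeta$ of
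\[
-\int_Q\mathcal G(D\zeta)-\int_\Omega\rho_0\zeta(0),\qquad
\mathcal G(a,b)=\max_{0\le r\le1}\Big(ra+\frac{H(r)}2|b|^2-\frac{E(r)}2\Big).
\]
Since $\mathcal G\ge-E(0)/2=\mathcal G(0)$, we may replace $\zeta$ by $\min\{\zeta,0\}$, which vanishes on the doors. Hence the constraint does not change the minimal cost. By uniqueness, the minimizer satisfies it.
\end{rem}

\subsection{Existence and Uniqueness for Non-Concave Mobilities}

\begin{thm}[Subcritical crowds]\label{t:sub}
Let \ref{a:room} and \ref{a:hughes} hold and let $\rho_0\le\rho_c$. Then the fast exit problem has a unique minimizer $(\rho,j)$. It satisfies $\rho\le\rho_c$ and coincides with the minimizer of $\bar I$. Every plan $(\rho',j')$ satisfies
\[
c\,\|j'-j\|_{L^2(Q)}^2\le I(\rho',j')-I(\rho,j),\qquad c=c(H)>0 .
\]
\end{thm}

\begin{proof}
Let $(\rho,j)$ minimize $\bar I$. Theorem \ref{t:excess} for $\bar H$ gives $\cX(\rho(t))\le\cX(\rho_0)=0$. Hence $\rho\le\rho_c$ and $I(\rho,j)=\bar I(\rho,j)$. Since $I\ge\bar I$ on all plans, the remaining claims follow from \eqref{e:strong}.
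\end{proof}

\subsection{The Optimality System}
From now on $H$ satisfies \ref{a:hughes} and $E(\rho)=\alpha\rho$ with $\alpha>0$. Until the end of Section \ref{s:narrow} we assume $\rho_0\le\rho_c$, and $(\rho,j)$ denotes the minimizer. As is customary for first order mean field games, cf.\ \cite{CG2015}, the Hamilton--Jacobi equation is relaxed to an inequality in the vacuum.

\begin{definition}\label{d:weak}
A pair $(\rho',\phi)$ is a \emph{weak solution} of \eqref{e:system} if $\phi\in L^\infty(Q)\cap L^2(0,T;H^1_E)$, $\partial_t\phi\in L^1(Q)$, $\phi(T)=0$, the pair $(\rho',H(\rho')\nabla\phi)$ is a plan, and
\[
\partial_t\phi+\frac{H'(\rho')}2|\nabla\phi|^2\le\frac\alpha2\quad\text{a.e. in }Q,\qquad\text{with equality a.e. in }\{\rho'>0\}.
\]
\end{definition}

\noindent We construct $\phi$ in the form $\phi=g-U$, where $g(t)=\frac\alpha2\min\{t,T\}$. Let
\[
G(s,q)=\max_{0\le r\le1}\Big(\frac{\bar H(r)}2|q|^2-rs\Big).
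\]
This function is convex, nonnegative and nonincreasing in $s$. It vanishes if $q=0$ and $s\ge0$, and
\begin{equation}\label{e:G}
G(\theta^2s,\theta q)=\theta^2G(s,q),\qquad G(s,q)\ge\frac{H_c}2|q|^2-s .
\end{equation}
Let $\cU$ be the set of bounded functions $U$ on $(0,\infty)\times\Omega$ which are nondecreasing in $t$ and satisfy $\nabla U\in L^2$, $U\le\alpha T/2$, and $U\le g$ on the doors. For $U\in\cU$ we write $U(0)$ for $U(0+)$ and $\partial_tU$ for the pointwise derivative, which exists almost everywhere. The dual functional is
\[
\cD(U)=\int_\Omega\rho_0U(0)\,dx-\int_0^\infty\!\!\int_\Omega G(DU)\,dx\,dt .
\]
By locality of derivatives, $\cD(U\vee W)+\cD(U\wedge W)=\cD(U)+\cD(W)$ and $\cD(U\vee g)\ge\cD(U)$. Here $\vee$ and $\wedge$ denote maximum and minimum. Finally we define the gap
\begin{align}
\gamma_U&=G(DU)+L(\rho,j)+\rho\,\partial_tU+j\cdot\nabla U\notag\\
&=\Big(G(DU)-\frac{H(\rho)}2|\nabla U|^2+\rho\,\partial_tU\Big)+\frac{|j+H(\rho)\nabla U|^2}{2H(\rho)} .\label{e:gap}
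\end{align}
Both terms in \eqref{e:gap} are nonnegative.

\begin{lemma}\label{l:dual}
We have $\max_{\cU}\cD=I(\rho,j)$, and $\gamma_U=0$ a.e.\ in $Q$ for every maximizer $U\ge g$. One such maximizer is locally Lipschitz in $t>0$, with $0\le\partial_tU\le\alpha T/t$.
\end{lemma}

\begin{proof}
We use the averages $U^h(t)=h^{-1}\int_t^{t+h}U$.

\emph{Step 1: weak duality.} Let $g\le U\in\cU$. Then $\zeta=(g-U)^h$ is a test function for plans, and $\partial_t\zeta\le\alpha/2$. Fatou's lemma gives, as $h\to0$,
\[
\int_Q\Big(\rho\Big(\frac\alpha2-\partial_tU\Big)-j\cdot\nabla U\Big)\ge\int_\Omega\rho_0U(0).
\]
This means $I(\rho,j)-\cD(U)\ge\int_Q\gamma_U\ge0$. In particular $\cD\le I(\rho,j)$ on all of $\cU$.

\emph{Step 2: existence.} We apply the minimax theorem to $\bar I-B(g-U)$. It gives functions $U_n\in H^1(Q)$, equal to $g$ on the doors and at $t=T$, such that $\cD(U_n)\to I(\rho,j)$. Here $U_n$ is extended by $\alpha T/2$ for $t>T$. We may assume $U_n\ge g$. We may also assume $U_n\le\alpha T/2$, because $f=(U_n-\alpha T/2)_+$ satisfies $\int_QG(Df)\ge-\int_Q\rho_0\,\partial_tf=\int_\Omega\rho_0f(0)$.

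Now $\int_Q\gamma_{U_n}=I(\rho,j)-\cD(U_n)\to0$. Since $\rho\le\rho_c$, \eqref{e:G} and \eqref{e:gap} give $\gamma_{U_n}\ge(1-\rho_c)(\partial_tU_n)_-$. Hence $(\partial_tU_n)_-\to0$ in $L^1(Q)$. By \eqref{e:G}, $\nabla U_n$ is bounded in $L^2(Q)$. So $U_n$ is bounded in $BV(Q)\cap L^\infty(Q)$, and a subsequence converges in $L^2(Q)$ to some $U\in\cU$ with $U\ge g$. From $U_n(0)\le U_n(t)+\int_0^T(\partial_tU_n)_-$ we get $\limsup\int\rho_0U_n(0)\le\int\rho_0U(0)$. Weak lower semicontinuity and Jensen's inequality yield
\[
\int_QG(DU^h)\le\liminf_n\int_QG(DU_n^h)\le\liminf_n\int_QG(DU_n).
\]
Fatou's lemma as $h\to0$ now shows $\cD(U)\ge I(\rho,j)$. Together with Step 1 this proves the first two claims.

The same compactness argument applies to a sequence of maximizers $U_n\ge g$ in $\cU$. Indeed, the singular parts of their time derivatives are nonnegative and $G$ is nonincreasing in $s$, so the last display remains valid. We can therefore choose a maximizer $U\ge g$ for which $\int_QU$ is largest.

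\emph{Step 3: time regularity.} We use homogeneity, in the spirit of B\'enilan and Crandall \cite{BC1981}. For $\theta>1$ let
\[
(SU)(t,x)=\theta U(\theta t,x)-c_\theta,\qquad c_\theta=(\theta^2-1)\frac{\alpha T}2 .
\]
Then $SU\le\alpha T/2$, and $SU\le\theta^2\alpha t/2-c_\theta\le g$ on the doors for $t\le T$. Thus $U\vee SU$ and $U\wedge S^{-1}U$ belong to $\cU$. By \eqref{e:G} we have $\cD(SW)=\theta\cD(W)-c_\theta M_0$. Since $U\wedge SU=S(U\wedge S^{-1}U)$,
\[
\cD(U\vee SU)=\cD(U)+\theta\big(\cD(U)-\cD(U\wedge S^{-1}U)\big)\ge\cD(U).
\]
So $U\vee SU$ is a maximizer, and the choice of $U$ forces $SU\le U$. As $U\ge0$, we obtain $0\le U(\theta t)-U(t)\le c_\theta$ for all $\theta>1$, which is the last claim.
\end{proof}

\begin{thm}[The mean field Hughes system]\label{t:system}
Let \ref{a:room} and \ref{a:hughes} hold, let $E(\rho)=\alpha\rho$ and $\rho_0\le\rho_c$. Then \eqref{e:system} has a weak solution $(\rho,\phi)$ for which $(\rho,H(\rho)\nabla\phi)$ is the minimizer of the fast exit problem. It satisfies
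\[
\rho\le\rho_c,\qquad-\frac\alpha2(T-t)\le\phi\le0,\qquad0\le H'(\rho)|\nabla\phi|^2\le\alpha-2\partial_t\phi\le\frac{2\alpha T}t .
\]
If $H$ is concave on $[0,m]$ with $m\ge\rho_c$, then every weak solution with density at most $m$ has the same density and flux. For the Hughes mobility one can take $m=2/3$.
\end{thm}

\begin{proof}
Let $U$ be the locally Lipschitz maximizer of Lemma \ref{l:dual} and put $\phi=g-U$. Since $U$ is bounded and monotone in $t$, we have $\partial_t\phi\in L^1(Q)$. Both terms in \eqref{e:gap} vanish. The second gives $j=H(\rho)\nabla\phi$. The first says that $\rho$ maximizes $r\mapsto\bar H(r)|\nabla U|^2/2-r\,\partial_tU$ on $[0,1]$. As $\rho\le\rho_c<1$, it follows that $H'(\rho)|\nabla U|^2/2\le\partial_tU$, with equality where $\rho>0$. This proves existence and the estimates.

Let $(\rho',\phi')$ be a weak solution with $\rho'\le m$, and let $j'=H(\rho')\nabla\phi'$. By concavity, $(\rho',j')$ minimizes
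\[
(r,z)\mapsto L(r,z)+\frac\alpha2r-r\,\partial_t\phi'-z\cdot\nabla\phi'
\]
on $[0,m]\times\R^d$ at almost every point. Averaging in time shows that $\phi'$ can be used as a test function for both plans. Integrating over $Q$ we get $I(\rho',j')\le I(\rho,j)$, and Theorem \ref{t:sub} applies.
\end{proof}

\subsection{The Evacuation Time}
We split the minimal cost into its kinetic part $K=\int_QL(\rho,j)$ and its time part $P=\frac\alpha2\int_Q\rho$.

\begin{lemma}\label{l:time}
There is a constant $C$, depending only on $\Omega$, $H$ and $\alpha$, with the following property. If $0<2\tau\le T$ and $M\ge\mu>0$ on $(\tau,2\tau)$, then $\rho(t)=0$ for all $t\le T$ such that
\begin{equation}\label{e:time}
\frac\alpha2\,t>\alpha\tau+\frac{P+2K}\mu+C\Big(1+\frac1\mu\Big)\sqrt{\frac T\tau}+\frac1\tau .
\end{equation}
\end{lemma}

\begin{proof}
Let $U$ and $\phi$ be as in Theorem \ref{t:system}, and let $\ell_*=\esssup_\Omega U(0)$. Then $W=(U\wedge\ell_*)\vee g$ is also a maximizer. For $2\ell_*/\alpha<t<T$ we have $DW=(\alpha/2,0)$, so $\gamma_W=0$ implies $\rho=0$ there. It remains to bound $\ell_*$ by the right-hand side of \eqref{e:time}. We do so by a De Giorgi iteration.

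Let $f=(U-\ell)_+$ with $\ell\ge0$. Since $\cD(U\wedge\ell)\le\cD(U)$, we have $\int_QG(Df)\le\int\rho_0f(0)\le\int f(0)$. With \eqref{e:G} and $G\ge0$ this gives
\begin{equation}\label{e:cacc}
\frac{H_c}2\int_0^t\|\nabla f\|_{L^2(\Omega)}^2\,dt'\le\|f(t)\|_{L^1(\Omega)},\qquad0<t\le T .
\end{equation}
Fix $p>2$ such that $\|v\|_{L^p}^2\le C(\|\nabla v\|_{L^2}^2+\|v\|_{L^1}^2)$ on $H^1(\Omega)$. This inequality does not involve the doors. Averaging it over $(t/2,t)$ and using that $f$ is nondecreasing in time, we find
\[
\|f(t/2)\|_{L^p}^2\le C\big(t^{-1}\|f(t)\|_{L^1}+\|f(t)\|_{L^1}^2\big).
\]
For $\delta\ge1/t$ put $\ell_i=\ell+\delta(1-2^{-i})$ and $Y_i=\delta^{-1}\|(U(2^{-i}t)-\ell_i)_+\|_{L^1}$. We have $(U-\ell_{i+1})_+\le(2^{i+1}/\delta)^{p-1}(U-\ell_i)_+^p$, and hence
\[
Y_{i+1}\le C^{i+1}(Y_i+Y_i^2)^{p/2}.
\]
Since $p/2>1$, there is $c_0>0$ such that $Y_0\le c_0$ implies $Y_i\to0$, and then $U(0)\le\ell+\delta$. We take for $\ell$ the mean value $\bar U(t)$ of $U(t)$, and $\delta=1/t+\|U(t)-\ell\|_{L^1}/c_0$. Poincar\'e's inequality gives
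\begin{equation}\label{e:sup}
\ell_*\le\bar U(t)+C\|\nabla U(t)\|_{L^2}+\frac1t\qquad\text{for a.e. }t\in(0,T).
\end{equation}
By \eqref{e:cacc} with $\ell=0$, there is such a $t\in(\tau,2\tau)$ with $\|\nabla U(t)\|_{L^2}^2\le CT/\tau$. Testing \eqref{e:ce} on $(t,T)$ with $\phi$ and using $\partial_t\phi\le\alpha/2$, we obtain
\[
\int_\Omega\rho(t)\Big(U(t)-\frac\alpha2t\Big)\,dx=\int_t^T\!\!\int_\Omega(\rho\,\partial_t\phi+j\cdot\nabla\phi)\le P+2K .
\]
Thus $M(t)(\bar U(t)-\alpha t/2)\le P+2K+C\|\nabla U(t)\|_{L^2}$. Inserting this into \eqref{e:sup} completes the proof.
\end{proof}

\noindent We also need a simple competitor. Let $\rho^0,\rho^1$ take values in $[0,\rho_c]$, with $\rho^1\ge\mu>0$. Let $J\in L^2(\Omega)^d$ satisfy $\int J\cdot\nabla v=\int(\rho^1-\rho^0)v$ for all $v\in H^1_E$. Such a field exists by the Lax--Milgram lemma. If the two masses agree, the Neumann problem provides one with $\|J\|_{L^2}\le C(\Omega)$. The pair
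\begin{equation}\label{e:join}
\big(\rho^0+t^2(\rho^1-\rho^0),\;2tJ\big),\qquad0<t<1,
\end{equation}
joins $\rho^0$ to $\rho^1$. By concavity its mobility is at least $t^2H(\mu)$, so its kinetic cost is at most $2\|J\|_{L^2}^2/H(\mu)$.

\begin{thm}[Finite evacuation time]\label{t:finite}
Under the assumptions of Theorem \ref{t:system} there is $T_0<\infty$ such that, for $T\ge T_0$, the minimizer does not depend on $T$ and its evacuation time $T_*=\inf\{t:\rho=0\text{ on }(t,T)\}$ is smaller than $T_0$.
\end{thm}

\begin{proof}
We may assume $M_0>0$. By \eqref{e:join} and its time reversal we can join $\rho_0$ to the constant $\rho_c$, and this constant to $0$. Hence $K+P$ is bounded uniformly in $T\ge2$. Choose $v\in C_c^\infty(\Omega)$ with $0\le v\le1$ and $\int\rho_0v\ge3M_0/4$. Then $M(t)\ge\int\rho(t)v\ge3M_0/4-C\sqrt{tK}$. So Lemma \ref{l:time} applies with $\mu=M_0/2$ and a fixed small $\tau$. It shows that $\rho(t)=0$ for $t>C(1+\sqrt T)$, with $C$ independent of $T$. Take $T_0\ge2$ with $T_0>C(1+\sqrt{T_0})$. For $T\ge T_0$ the minimizer with horizon $T_0$, extended by zero, is optimal, because every plan costs at least as much on $(0,T_0)$ alone.
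\end{proof}

\begin{rem}[Relation to the Hughes model]
In \cite{BDMW} a stationary Eikonal equation is derived formally from \eqref{e:system} for large $T$. The term $\partial_t\phi$ does not disappear in this limit. Indeed, let $M_0>0$ and $T\ge T_0$. For $\theta$ near $1$ the plan $(\rho(\theta t),\theta j(\theta t))$ costs $\theta K+P/\theta$, so that $K=P$. The Hamilton--Jacobi equation then gives
\[
\int_Q\rho\,\partial_t\phi=\frac12\int_Q\big(H(\rho)-\rho H'(\rho)\big)|\nabla\phi|^2>0 ,
\]
and by Theorem \ref{t:finite} this number does not depend on $T$.
\end{rem}

\section{Exit Scenarios Below and Above the Critical Density}\label{s:sharp}

\subsection{Narrow Doors}\label{s:narrow}
We measure the size of the doors by the principal eigenvalue
\[
\lambda=\min_{v\in H^1_E\setminus\{0\}}\frac{\int_\Omega|\nabla v|^2}{\int_\Omega v^2}.
\]
For $d\ge2$ points have zero capacity, so $\lambda\to0$ when the doors shrink to finitely many points. In this limit the outflow is proportional to the square root of the remaining mass, as for a draining tank.

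\begin{thm}[Torricelli's law]\label{t:torricelli}
Under the assumptions of Theorem \ref{t:system}, fix $\Omega$ and $\rho_0$ with $M_0>0$, and consider any sequence of doors with $\lambda\to0$. Let
\[
T_\lambda=2\sqrt{\frac{M_0}{\alpha H_c\lambda|\Omega|}}\qquad\text{and}\qquad T\ge2T_\lambda .
\]
Then the room is emptied for small $\lambda$, and
\[
\frac{T_*}{T_\lambda}\to1,\qquad\frac{I(\rho,j)}{T_\lambda}\to\frac{\alpha M_0}3,\qquad
\sup_{0\le t\le T}\Big|M(t)-M_0\Big(1-\frac t{T_\lambda}\Big)_+^2\Big|\to0 .
\]
Moreover the flux concentrates at the critical density:
\begin{equation}\label{e:conc}
\int_Q|\rho-\rho_c|^2|j|^2=o\Big(\int_Q|j|^2\Big).
\end{equation}
\end{thm}

\begin{proof}
It suffices to treat $T=2T_\lambda$. Once we know that this minimizer empties the room, it is also the minimizer for all longer horizons. Let $e\ge0$ be an eigenfunction with $\int e^2=|\Omega|$. Then $\int|\nabla e|^2=\lambda|\Omega|$, so $e\to1$ in $L^2(\Omega)$.

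\emph{Step 1: lower bound.} Put $y(s)=\int_\Omega\rho(sT_\lambda)\,e\,dx\ge0$. Then $y(s)-M(sT_\lambda)\to0$ uniformly, and $y'=T_\lambda\int j\cdot\nabla e$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:lower}
\frac K{T_\lambda}\ge\frac{\|j\|_{L^2(Q)}^2}{2H_cT_\lambda}\ge\frac\alpha{8M_0}\int_0^2(y')^2\,ds,\qquad
\frac P{T_\lambda}=\frac\alpha2\int_0^2y\,ds+o(1).
\end{equation}
Consider the strictly convex functional $\frac\alpha2\int_0^2\big((y')^2/(4M_0)+y\big)\,ds$ on the functions $y\ge0$ with $y(0)=M_0$. Its derivative at $y_*(s)=M_0(1-s)_+^2$ in the direction $y-y_*$ is $\frac\alpha2\int_1^2y\ge0$. So $y_*$ is its minimizer. Each of its two terms equals $\alpha M_0/6$ at $y_*$.

\emph{Step 2: upper bound.} Fix $\varepsilon\in(0,1)$, and let $A=\{e<1-\varepsilon\}$ and $A'=\Omega\setminus A$. Then $|A|\to0$. Testing the eigenvalue equation with $(e-1+\varepsilon)_+$ gives $\int_{A'}|\nabla e|^2=\lambda|\Omega|(\varepsilon+o(1))$. Let
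\[
J=\frac{\nabla e}{\lambda\int e}+\nabla u,\qquad\text{where}\quad
\int_\Omega\nabla u\cdot\nabla v=\frac1{|A'|}\int_{A'}v-\frac{\int ev}{\int e}\quad\text{for all }v\in H^1(\Omega).
\]
Then $\int J\cdot\nabla v=|A'|^{-1}\int_{A'}v$ for $v\in H^1_E$. Since $\nabla u$ is bounded in $L^2$,
\[
\int_\Omega|J|^2=\frac{1+o(1)}{\lambda|\Omega|},\qquad\int_{A'}|J|^2=\frac{\varepsilon+o(1)}{\lambda|\Omega|}.
\]
Put $\mu(t)=(M_0-\rho_c|A|)(1-t/T_\lambda)_+^2$. The pair
\[
\rho'=\rho_c1_A+\frac{\mu(t)}{|A'|}1_{A'},\qquad j'=\mu'(t)J
\]
solves the continuity equation, and $\rho'\le\rho_c$. Its initial density has mass $M_0$ and is bounded below uniformly for small $\lambda$. By \eqref{e:join} it can be reached from $\rho_0$ in unit time at a bounded cost. After that we follow $(\rho',j')$.

The kinetic cost on $A$ and the time cost are each at most $(\alpha M_0/6+o(1))T_\lambda$. On $A'$ we have $H(\rho')\ge c\mu$, while $(\mu')^2\le C\mu/T_\lambda^2$. So the kinetic cost on $A'$ is at most $C(\varepsilon+o(1))T_\lambda$. Since $\varepsilon$ is arbitrary, $\limsup I(\rho,j)/T_\lambda\le\alpha M_0/3$.

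\emph{Step 3: conclusion.} By Steps 1 and 2, $y$ is bounded in $H^1(0,2)$ and converges uniformly to $y_*$. Moreover $P/T_\lambda$, $K/T_\lambda$ and $\|j\|_{L^2}^2/(2H_cT_\lambda)$ all tend to $\alpha M_0/6$. This gives \eqref{e:conc}, because $1/H(\rho)-1/H_c\ge c|\rho-\rho_c|^2$ on $(0,\rho_c]$. Finally we apply Lemma \ref{l:time} with $\tau=\varepsilon T_\lambda$ and $\mu=M_0(1-3\varepsilon)^2$, for small $\varepsilon>0$. Its constant does not depend on the doors. Hence $\rho(t)=0$ for
\[
t/T_\lambda>2\varepsilon+(1-3\varepsilon)^{-2}+o(1).
\]
Thus the room is emptied and $\limsup T_*/T_\lambda\le1$. The convergence of $y$ gives $\liminf T_*/T_\lambda\ge1$.
\end{proof}

\subsection{Formation of Jams}
Above the critical density it pays to relieve a corridor by parking pedestrians in side niches. If the niches are small enough, it pays to fill them almost completely.

\begin{thm}[Supercritical crowds]\label{t:jam}
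Let \ref{a:hughes} hold, let $E(\rho)=\alpha\rho$, $T>0$ and $\rho_c<k<m<1$. Then there are a polygon $\Omega\subset\R^2$ with one door and an initial density $\rho_0\le k$ such that
\[
\inf\{I(\rho,j):(\rho,j)\text{ is a plan with }\rho\le m\}>\inf\{I(\rho,j):(\rho,j)\text{ is a plan}\}.
\]
\end{thm}

\begin{proof}
Let $\hat H$ be the concave envelope of $H$ on $[0,m]$. Then $H\le\hat H\le\bar H$, so $\hat H=H$ on $[0,\rho_c]$. Since $\rho_c$ is the only maximum point of $H$, we have $\hat H<H_c$ on $(\rho_c,m]$.

We first study the corridor $(0,1)$, with a door at $x=1$ and a storage of capacity $c\ge0$ per unit length. Let $V(c)$ be the minimum of
\begin{equation}\label{e:V}
\int_0^T\!\!\int_0^1\Big(\frac{j^2}{2\hat H(\rho)}+\frac\alpha2(\rho+s)\Big)\,dx\,dt
\end{equation}
over all $(\rho,s,j)$ with $0\le\rho\le m$ and $0\le s\le c$ such that $(\rho+s,j)$ solves the continuity equation with initial density $k$, as in Definition \ref{d:plan}. The function $V$ is nonincreasing, and $V(0+)=V(0)$ by weak compactness and lower semicontinuity.

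\emph{Step 1: storage is useful.} We claim that $V(1)<V(0)$. Let $\bar V$ be the minimum of $\bar I$ in the corridor without storage. Splitting a density $n$ into $\min\{n,\rho_c\}$ and $(n-\rho_c)_+$ shows $V(1)\le\bar V$, and clearly $\bar V\le V(0)$. Suppose that $\bar V=V(0)$, and let $(\rho,0,j)$ attain $V(0)$. Then $(\rho,j)$ minimizes $\bar I$, $\rho\le m<1$, and $j=0$ a.e.\ on $\{\rho>\rho_c\}$.

We show $\partial_xj\in L^2_{loc}$ by inner variations, a device used in a similar way in \cite{PS2017}. Let $\Phi(t,x)=x+h\xi(t,x)$ with $\xi\in C_c^\infty((0,T)\times(0,1))$, and define
\[
\rho_h(t,\Phi)=\frac\rho{\partial_x\Phi},\qquad j_h(t,\Phi)=j+\rho\,\frac{\partial_t\Phi}{\partial_x\Phi}.
\]
For small $h$ this is a plan with the same mass, and its kinetic cost is
\[
\iint\frac{(j\,\partial_x\Phi+\rho\,\partial_t\Phi)^2}{2\,\partial_x\Phi\,\bar H(\rho/\partial_x\Phi)}\,dx\,dt .
\]
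We have $r|\bar H'(r)|+r^2|\bar H''(r)|\le C\bar H(r)$. So the integrand is $C^{1,1}$ in $h$, and its first two derivatives are bounded by the integrable function $C(\bar L(\rho,j)+1)$. The cost is minimal at $h=0$, and hence $\bar I(\rho_h,j_h)\le\bar V+Ch^2$. By \eqref{e:strong}, $\|j_h-j\|_{L^2}\le C|h|$. Where $\xi=1$, the function $j_h$ is a translate of $j$. Thus $\partial_xj\in L^2_{loc}$.

It follows that $\partial_t\rho=-\partial_xj\in L^2_{loc}$, and this function vanishes a.e.\ on $\{j=0\}\supset\{\rho>\rho_c\}$. Therefore $(\rho-\rho_c)_+=f(x)$ does not depend on time. Since $\rho(t)\le\rho_c+f$ and $\rho(t)\rightharpoonup k$ as $t\to0$, we get $f\ge k-\rho_c>0$. So $\rho>\rho_c$ and $j=0$ almost everywhere. But the plan $(k-\varepsilon t,\varepsilon x)$ is cheaper than rest for small $\varepsilon>0$. This contradiction proves the claim.

Consequently $V$ is not constant on $(0,\infty)$, and so it cannot be constant on each interval $[c,c/m)$. We fix $c>0$ and $c'$ with
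\[
c<c'<\nu:=c/m,\qquad V(c')<V(c).
\]

\emph{Step 2: the room.} Let $0<\vartheta<\min\{1/3,k,1-c'/\nu\}$. Let $Y$ be the union of the square $[0,1]^2$ and the niche $[\frac13,\frac13+\vartheta]\times[-\nu/\vartheta,0]$, which has area $\nu$. Let $\Omega$ be the interior of the union of the cells $N^{-1}(Y+(i,0))$, $0\le i<N$. It is a corridor of width $1/N$ with $N$ niches. The door is $\{1\}\times(0,1/N)$. We take $\rho_0=k$ in the corridor and $\rho_0=\vartheta$ in the niches.

\emph{Step 3: plans with $\rho\le m$.} Let $\vartheta\to0$ and $N\to\infty$ in any way, and consider plans with $\rho\le m$ and $NI(\rho,j)$ bounded. We show that
\begin{equation}\label{e:liminf}
\liminf NI(\rho,j)\ge V(c).
\end{equation}
Define functions of $(t,x_1)$ by
\[
\tilde\rho=N\int_0^{1/N}\rho\,dx_2,\qquad\tilde\jmath=N\int_0^{1/N}j_1\,dx_2,\qquad\tilde s=N\int_{\{x_2<0\}}\rho\,dx_2 .
\]
By $H\le\hat H$ and Jensen's inequality, $NI(\rho,j)$ is at least the value of \eqref{e:V} at $(\tilde\rho,\tilde s,\tilde\jmath)$. The mean of $\tilde s$ over each interval $(i/N,(i+1)/N)$ is at most $m\nu=c$. Along a subsequence $\tilde\rho$ and $\tilde\jmath$ converge weakly in $L^2$, and $\tilde s$ converges as a measure to a function with values in $[0,c]$.

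Let $Z$ be the projection of the niches onto the $x_1$-axis, and let $X(x)=|(0,x)\setminus Z|/(1-\vartheta)$. Then $X(1)=1$, $X'=0$ on $Z$, and $X'\to1$ in $L^2(0,1)$. Take a smooth $\zeta(t,x)$ vanishing at $x=1$ and at $t=T$. The test function $\zeta(t,X(x_1))$ has zero spatial gradient in the niches, and so
\[
\int_0^T\!\!\int_0^1\big((\tilde\rho+\tilde s)\,\partial_t\zeta(t,X)+\tilde\jmath\,X'\,\partial_x\zeta(t,X)\big)+k\int_0^1\zeta(0,X)=O(\vartheta).
\]
Hence the limit is admissible for $V(c)$, and \eqref{e:liminf} follows by lower semicontinuity.

\emph{Step 4: a better plan.} We show that, for fixed $\vartheta$,
\begin{equation}\label{e:limsup}
\limsup_{N\to\infty}N\inf I\le V(c')+\alpha T\nu\vartheta/2 .
\end{equation}
Let $(\rho,s,j)$ attain $V(c')$. After a convex combination with the state of rest $(k,0,0)$ we may assume that $\rho$ is bounded away from zero, at an arbitrarily small extra cost.

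We realize $\hat H$ by two lanes. On each component $(\rho^-,\rho^+)\subset(\rho_c,m)$ of $\{\hat H>H\}$ the function $\hat H$ is affine, and it agrees with $H$ at the end points. If $\rho(t,x)$ lies in such a component, let $R(t,x,y)=\rho^+$ for $0<y<(\rho-\rho^-)/(\rho^+-\rho^-)$, and $R=\rho^-$ for the remaining $y\in(0,1)$. Otherwise let $R=\rho$. With $J=jH(R)/\hat H(\rho)$ we have
\[
\int_0^1R\,dy=\rho,\qquad\int_0^1J\,dy=j,\qquad\int_0^1\frac{J^2}{H(R)}\,dy=\frac{j^2}{\hat H(\rho)} .
\]
The values of $R$ lie in a compact subinterval of $(0,1)$. Therefore the following two regularizations change the cost arbitrarily little. First we extend $(R,s,J)$ by $(k,0,0)$ to $t<0$ and convolve in time with a smooth kernel supported in a short interval $(0,\delta)$. This preserves the initial values and the continuity equation for the averages in $y$. It makes $\partial_tR$, $\partial_ts$ and $\partial_xj$ bounded. Secondly we replace $J-j$ by an $L^2$-close function which has zero mean in $y$ and is smooth with compact support in $x\in(0,1)$. Now $J=0$ at $x=0$, and
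\[
\Sigma:=\partial_tR+\partial_xJ\in L^2,\qquad\int_0^1\Sigma\,dy=-\partial_ts .
\]

In the corridor we take the density $R(t,x_1,Nx_2)$ and the flux $(J(t,x_1,Nx_2),0)$. In the $i$-th niche we take zero flux and the density $\vartheta+s_i(t)/\nu$, where $s_i$ is the mean of $s$ over $(i/N,(i+1)/N)$. This density lies in $[\vartheta,\vartheta+c'/\nu]\subset(0,1)$. The continuity equation holds up to a source, which equals $\Sigma$ in the corridor and $s_i'/\nu$ in the $i$-th niche. At almost every time this source has zero integral over each cell, and its squared $L^2(Q)$ norm is $O(1/N)$. We remove it by solving a Neumann problem in each cell. The Poincar\'e constant of a cell is $O(1/N)$, so the correcting flux has squared $L^2(Q)$ norm $O(N^{-3})$. The mobility is bounded below uniformly in $N$. For the resulting plans, therefore,
\[
NI\to\int_0^T\!\!\int_0^1\Big(\int_0^1\frac{J^2}{2H(R)}\,dy+\frac\alpha2(\rho+s+\nu\vartheta)\Big)\,dx\,dt .
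\]
This proves \eqref{e:limsup}. Since $V(c')<V(c)$, the theorem follows from \eqref{e:liminf} and \eqref{e:limsup} by taking $\vartheta$ small and then $N$ large.
\end{proof}

\begin{cor}[Characterization of the critical density]\label{c:iff}
Let \ref{a:hughes} hold, let $E(\rho)=\alpha\rho$ and $0<k<1$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For all planar rooms and doors as in \ref{a:room}, all $T>0$ and all $\rho_0\le k$, the constraint $\rho\le k$ does not increase the infimum of $I$.
\item $k=\rho_c$.
\end{enumerate}
\end{cor}

\begin{proof}
For $k=\rho_c$ we use Theorem \ref{t:sub}, and for $k>\rho_c$ Theorem \ref{t:jam}. For $k<\rho_c$ the constrained problem is convex and attains its minimum. If (i) held, the unique minimizer of Theorem \ref{t:sub} with $\rho_0\equiv k$ would satisfy $\rho\le k$ for all doors. This contradicts \eqref{e:conc}.
\end{proof}

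\section*{Conclusion}
The density at which the Eikonal term of the mean field Hughes system changes sign is the one level which optimal evacuations respect in every room. For initial data below it, the inviscid fast exit problem has a unique solution although it is not convex, and the optimality system can be solved without regularization. For initial data above it, minimizing the total cost can require almost complete jams.

\noindent Several questions remain open. Theorem \ref{t:jam} shows that for the Hughes mobility nearly optimal plans can be forced out of the range of concavity $[0,2/3]$, but it does not decide whether minimizers exist for data slightly above $1/3$. We have not treated doors of finite capacity. Finally, we do not know whether Theorem \ref{t:excess} has a counterpart for positive viscosity, where the equivalence \eqref{e:sign} is lost.

\end{document}
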